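# Separating Popularity from Position in Sparse Latent Space Networks: Minimax Rates and a Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node may have many followers because it is popular, or because it lies in a crowded part of the latent space. We determine when these explanations can be told apart in the popularity-scaled latent space model. The latent space is a smooth compact manifold or Euclidean domain of known dimension $d$. Its geometry, the smooth positive latent density and the monotone, exponentially decaying link are unknown. Log-popularity is bounded, may vary randomly from node to node, and may depend smoothly on position. Let the network have $N$ nodes and average degree of order $D$, where $C\log N\le D\le N^{1/(d+1)}$. We construct a tuning-free estimator of all log-popularities, up to a common shift, from the adjacency matrix alone. Its average squared error is $O_p(N/D^3)$ for $d=1$ and $O_p(1/D)$ for $d\ge2$. We prove matching minimax lower bounds on balls and spheres. For the regression of popularity on bounded, position-dependent covariates, the minimax error on these spaces is of order $\min\{1,(N/D^3)^{1/2}\}$ for $d=1$ and $1/D$ for $d=2$. In one dimension, both problems are therefore uniformly solvable exactly when $D\gg N^{1/3}$.

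## 1. INTRODUCTION

Latent space models explain the edges of a network through unobserved node positions (Hoff et al., 2002). To account for degree heterogeneity in directed networks, Chang et al. (2019) gave each node a popularity parameter, which sets the distance from which it attracts followers. Gao et al. (2026) regressed log-popularity on nodal covariates and called the result PoRe-LSM. For a one-dimensional latent space and average degree of order $N^\delta$, with $0\le\delta<1/2$, they obtained estimators with errors of order $N^{-1/2}$ and $N^{-(1+\delta)/2}$. These rates persist when the latent density is unknown.

That analysis integrates the positions against a density that does not depend on the covariates. Popularity is then independent of position. In a citation network, this requires an author's record to have the same distribution in every research area. Without independence, a covariate may predict in-degree only because it is common in large fields. The difficulty resembles the confounding of peer effects by latent homophily (Shalizi and Thomas, 2011). It raises a question that comes before any regression: can popularity be learned from a sparse network at all?

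The closest earlier results concern directed neighborhood graphs. Von Luxburg and Alamgir (2013) proposed estimating a density by integrating local imbalances of link counts along paths. Hashimoto et al. (2015) recovered the density and the local connection radius by combining degrees with the stationary law of a random walk. Their theorem gives consistency, without a rate, under three requirements:

- The radius is asymptotically a continuous function of position.
- The rescaled stationary law is equicontinuous.
- The degree is of larger order than $N^{2/(d+2)}(\log N)^{d/(d+2)}$.

The first requirement excludes popularity differences between nearby nodes. For $d=1$, the third excludes the whole range $\delta<1/2$. Work on recovering geometry from undirected graphs (Huang et al., 2024, 2025) does not involve node-specific scales. Inference for inner-product models (Li et al., 2023) concerns additive degree parameters under a known link.

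This article answers the question with an unknown link, an unknown geometry and node-level random popularity. For average degree of order $D$, the governing quantity is
$$
\mathcal I=N^{1-2/d}D^{1+2/d}.
$$
It equals $D^3/N$ for $d=1$ and $D^2$ for $d=2$. Under the boundedness and smoothness conditions of Section 3, we prove three results.

1. If $C\log N\le D=o(N)$ and $\mathcal I\to\infty$, the log-popularities can be consistently estimated up to a common shift. For $D\le N^{1/(d+1)}$, the average squared error is $O_p(1/D+1/\mathcal I)$.
2. In the same range, regressing these estimates on position-dependent covariates gives coefficients with error $O_p(1/D+\mathcal I^{-1/2})$.
3. On balls and spheres, the first rate is minimax optimal in every dimension, and the second is optimal for $d\le2$. If $\mathcal I$ stays bounded, no estimator is consistent, even with a Gaussian link and an exactly log-linear popularity.

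Thus, for $d\ge2$ and in this degree range, ignorance of the positions, the geometry and the link costs only a constant factor in estimating popularity. For $d=1$, the range studied by Gao et al. (2026) splits at $\delta=1/3$.

Our estimator is a cross-fitted form of least-squares ranking (Jiang et al., 2011; De Bacco et al., 2018). The idea of combining degrees with a global statistic of edge directions is due to Hashimoto et al. (2015). The proof uses discretization and interpolation maps in the spirit of Burago et al. (2014), dual-norm estimates of the kind used by García Trillos et al. (2025), and the Aubin–Nitsche duality argument from finite element theory. A similar dependence on dimension is known for synchronization on a given grid (Abbe et al., 2018). The step specific to our model is to compare nodes through the nodes they follow. A node's outgoing edges depend on its position but not on its own popularity. This removes a local bias that could otherwise accumulate across the network.

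Section 2 describes the model and the information carried by degrees and edge directions. Section 3 gives the estimators and the upper and lower bounds. Section 4 lists remaining questions. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Model and Notation

Let $M_0$ be a closed, connected, smooth $d$-dimensional Riemannian manifold with distance $\rho$. The latent space $M$ is either $M_0$ or a compact connected domain in $M_0$ with smooth boundary. Every bounded smooth domain of $\mathbb R^d$ is covered, by placing it in a large flat torus.

Let $(Z_i,U_i)$, $1\le i\le N$, be independent and identically distributed. The position $Z_i$ has density $f$ on $M$. The variable $U_i$ is independent of $Z_i$ and collects all other characteristics of node $i$. Its popularity is
$$
\gamma_i=r\exp(\theta_i),\qquad \theta_i=\vartheta(Z_i,U_i), \tag{2.1}
$$
where $r=r_N$ is small. Given all node variables, the edges $a_{ij}$, $i\ne j$, are independent, with
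$$
P(a_{ij}=1\mid Z,U)=K\{\rho(Z_i,Z_j)/\gamma_j\}. \tag{2.2}
$$
Here $a_{ij}=1$ means that $i$ follows $j$, and $a_{ii}=0$. A covariate $X_i\in\mathbb R^p$, when observed, is a measurable function of $(Z_i,U_i)$.

PoRe-LSM takes $K(t)=\exp(-t^2/2)$ and $\theta_i=X_i^\top\beta$, with $X_i$ independent of $Z_i$. Model (2.1) also allows $\theta_i=X_i^\top\beta+\varepsilon_i$, with an unobserved error and with $X_i$ partly or wholly determined by $Z_i$.

Rescaling all distances and popularities together leaves (2.2) unchanged. We therefore estimate $\theta_i-\bar\theta$, where $\bar\theta=N^{-1}\sum_i\theta_i$. Write
$$
D=Nr^d,\qquad \mathcal I=NDr^2,\qquad
\eta=\begin{cases}r,&\partial M\ne\emptyset,\\ r^2,&\partial M=\emptyset.\end{cases}
$$

### 2.2. Nodal Degree

Away from the boundary, the expected in-degree of node $j$ is asymptotically proportional to $Df(Z_j)\exp(d\theta_j)$. Degree thus mixes crowding with popularity. The density can be removed by comparing $j$ with its followers. Define
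$$
\kappa=1+\frac2d,\qquad m(z)=E\exp\{(d+2)\vartheta(z,U)\},\qquad s(z)=\tfrac12\log m(z).
$$
Take the $\kappa$th power of the in-degree of $j$, and divide it by the average of the same quantity over the followers of $j$. By Lemma 5 in the Appendix, the logarithm of this ratio estimates
$$
(d+2)\theta_j-2s(Z_j). \tag{2.3}
$$
This measures popularity relative to the neighborhood. It remains to estimate the regional level $s$.

### 2.3. Edge Direction

Edges point slightly more often toward popular regions than away from them. Let $\sigma^2=\int_{\mathbb R^d}K(|z|)z_1^2\,dz$. For a fixed smooth function $\psi$, Lemma 1 shows that both
$$
r^{-d}E\big[a_{12}\{\psi(Z_2)-\psi(Z_1)\}\big]
\quad\text{and}\quad
r^{-d}E\big[a_{12}\{\psi(Z_2)-\psi(Z_1)\}\{s(Z_2)-s(Z_1)\}\big]
$$
are equal to
$$
r^2\int_M\sigma^2f^2m\,\nabla\psi\cdot\nabla s+O(r^3). \tag{2.4}
$$
Hence $s$ approximately solves the normal equations of a least-squares ranking problem, whatever $f$ and $K$ may be.

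The signal in a single edge is only of order $r$, which explains the information $\mathcal I=NDr^2$. Local sampling errors are of order $D^{-1/2}$. They exceed the signal throughout the sparse range $D\ll N^{2/(d+2)}$, so the estimator must make them cancel over long distances.

## 3. PARAMETER ESTIMATION

### 3.1. A Direction-Based Estimator of Popularity

For notational convenience let $N=3n$. Split the nodes into fixed sets $I_1,I_2,I_3$ of size $n$. We call the nodes of $I_1$ *anchors*. For $\phi\in\mathbb R^{I_1}$ and $i\notin I_1$, let
$$
\phi[i]=\sum_{k\in I_1}a_{ik}\phi_k\Big/\sum_{k\in I_1}a_{ik}.
$$
If $i$ follows no anchor, let $\phi[i]$ be the average of $\phi$ over $I_1$. Define
$$
\widehat s\in\arg\min_{\phi}\Big\{\sum_{k,l\in I_1}a_{kl}(\phi_l-\phi_k)^2-2\sum_{i,j\in I_2}a_{ij}\big(\phi[j]-\phi[i]\big)\Big\}. \tag{3.1}
$$
For $j\in I_3$, let $d_j=\sum_{i\in I_3}a_{ij}$ and $S_j=\sum_{i\in I_3}a_{ij}d_i^{\kappa}$. In view of (2.3), define $\widehat\theta_j$ by centering
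$$
\frac{\ell_j+2\widehat s[j]}{d+2},\qquad \ell_j=\log\big(d_j^{\kappa+1}/S_j\big), \tag{3.2}
$$
to have mean zero over $I_3$. Rotating the roles of the three sets gives an estimate for every node. If any step is undefined, all estimates are set to zero.

The computation consists of three graph Laplacian systems and a few passes over the edges. It uses none of $r$, $K$, $f$ or $M$, apart from the dimension $d$. We impose the following conditions, with a fixed constant $B\ge1$.

**(C1) (Density and Popularity)** The functions $f$ and $\vartheta(\cdot,u)$, for every $u$, extend to $M_0$ with $C^2$ norm at most $B$. Moreover, $f\ge1/B$ on $M$.

**(C2) (Link)** The function $K:[0,\infty)\to[0,1]$ is nonincreasing, with $K(1/B)\ge1/B$ and $K(t)\le B\exp(-t/B)$.

**(C3) (Sparsity)** We have $r\le r_0$ and $D\ge C_0\log N$, where $r_0$ is sufficiently small and $C_0$ sufficiently large, depending on $M$, $M_0$ and $B$.

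Condition (C1) imposes no smoothness in $u$, so nodes at the same position may differ greatly in popularity. Condition (C2) includes the Gaussian link. We write $\lesssim$ for an inequality up to a constant depending only on $M$, $M_0$, $B$ and $p$. The risk of an estimator is
$$
R_\theta=E\min\Big\{1,\ \frac1N\sum_{i=1}^N\big(\widehat\theta_i-\theta_i+\bar\theta\big)^2\Big\}.
$$

**Theorem 1 (Recovery of Popularity).** *Under (C1)–(C3), the estimator (3.2) satisfies*
$$
R_\theta\lesssim D^{-1}+\mathcal I^{-1}+\eta .
$$

See Appendix S2.1 for the proof. The last term is at most $1/D$ when $D\le N^{1/(d+1)}$. For a space without boundary, the same holds up to $D\le N^{2/(d+2)}$. When $d\ge2$ we have $\mathcal I\ge D^2$, so logarithmic degree suffices for consistency.

### 3.2. Regression with Position-Dependent Covariates

Let $\widehat\beta$ be the least-squares slope from regressing $\widehat\theta_j$ on $X_j$ and an intercept over $j\in I_3$. Set it to zero if it is undefined. The target is $\beta=\operatorname{cov}(X_i)^{-1}\operatorname{cov}(X_i,\theta_i)$. This is the usual coefficient whenever $\theta_i=X_i^\top\beta+\varepsilon_i$ with $\operatorname{cov}(X_i,\varepsilon_i)=0$. Put $R_\beta=E\min\{1,|\widehat\beta-\beta|\}$.

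**(C4) (Covariates)** We have $|X_i|\le B$, and the eigenvalues of $\operatorname{cov}(X_i)$ are at least $1/B$.

**Theorem 2 (Regression under Confounding).** *Under (C1)–(C4),*
$$
R_\beta\lesssim \mathcal I^{-1/2}+D^{-1}+r .
$$

See Appendix S2.2 for the proof. Substituting Theorem 1 directly would leave a term $D^{-1/2}$. The improvement to $D^{-1}$ is what makes the rate optimal for $d=2$.

### 3.3. Minimax Optimality

**Theorem 3 (Lower Bounds).** *Let $M$ be the unit ball of $\mathbb R^d$ or the unit sphere of $\mathbb R^{d+1}$, and let $K(t)=\exp(-t^2/2)$. Let $r\le1$, and let $B$ and $N$ exceed constants depending on $d$ and $p$. All estimators based on the network, the covariates, $M$, $K$ and $r$ satisfy*
$$
\sup R_\theta\gtrsim\min\{1,\ D^{-1}+\mathcal I^{-1}\},\qquad
\sup R_\beta\gtrsim\min\{1,\ \mathcal I^{-1/2}\},
$$
*where the suprema are over models satisfying (C1) and (C4). The bounds involving $\mathcal I$ hold within the submodel $\theta_i=X_i^\top\beta$. The bound involving $D^{-1}$ holds even if all positions are observed.*

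The proof is in Appendix S2.3. It moves the nodes by a conformal map and multiplies each popularity by the local stretch factor. This changes $\beta$ while leaving the edge probabilities almost unchanged. Combining the three theorems gives the following result.

**Corollary 1 (Minimax Rates and Threshold).** *Let $M$ and $B$ be as in Theorem 3, and consider all models satisfying (C1), (C2) and (C4).*

*(1) If $C_0\log N\le D=o(N)$, uniformly consistent estimation of the centered log-popularities, or of $\beta$, is possible if and only if $\mathcal I\to\infty$. This is automatic for $d\ge2$. For $d=1$ it means $D/N^{1/3}\to\infty$.*

*(2) If $C_0\log N\le D\le N^{1/(d+1)}$ and $N$ is large, the minimax risks have the following orders.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $R_\theta$ | $\min\{1,N/D^3\}$ | $1/D$ | $1/D$ |
| $R_\beta$ | $\min\{1,(N/D^3)^{1/2}\}$ | $1/D$ | between $\mathcal I^{-1/2}$ and $1/D$ |

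**Remark 1.** Let $d=1$ and $D\asymp N^\delta$. With covariates independent of positions, Gao et al. (2026) attain the error $N^{-(1+\delta)/2}$. When dependence is allowed, the optimal error is $N^{-(3\delta-1)/2}$ for $1/3<\delta\le1/2$, and consistency is impossible for $\delta\le1/3$. For $d=2$, the optimal error in Corollary 1(2) does not depend on $N$. At bounded degree, Theorem 3 shows that adding nodes cannot make $\beta$ estimable in two dimensions.

**Remark 2.** When $\mathcal I$ is bounded, the proof exhibits two specifications of $(f,\vartheta,X)$ that do not change with $N$, such that no estimator is consistent under both. In these examples the covariate is a function of position. Faster rates may be possible in submodels where the covariates vary among nodes at the same position.

## 4. CONCLUDING REMARKS

Popularity can be separated from crowding in two steps. Degrees compare a node with its neighbors, and edge directions compare one neighborhood with another. The second step determines the degree threshold.

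Several questions remain open. We have not determined the minimax rate for $\beta$ when $d\ge3$, or the rates in denser networks where the remainder terms of Theorems 1 and 2 dominate. We give rates but no limit distribution. The upper bounds require a known dimension, a compact space, bounded log-popularity and at least logarithmic degree. They do not cover radii that depend on other nodes, as in nearest-neighbor graphs.

## APPENDIX S1. TECHNICAL LEMMAS

### S1.1. Notation

Conditions (C1)–(C3) hold throughout this appendix. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(M)$, and double integrals are over $M\times M$. Sobolev norms are taken over $M_0$. A function given only on $M$ is extended by a fixed linear operator that is bounded in $H^1$ and in $H^2$. Write $\Delta v(x,y)=v(y)-v(x)$, and set
$$
P_u(x,y)=r^{-d}K\{\rho(x,y)e^{-\vartheta(y,u)}/r\},\qquad W(x,y)=f(x)f(y)\,EP_U(x,y).
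$$
Define
$$
\bar b(\psi)=\iint W\Delta\psi,\qquad
\bar{\mathcal E}(\psi,v)=\iint W\Delta\psi\,\Delta v,\qquad
\mathcal A(\psi,v)=\int_M\sigma^2f^2m\,\nabla\psi\cdot\nabla v .
$$
Then $\bar b(\psi)=\langle q,\psi\rangle$, where $q(y)=\int_M\{W(x,y)-W(y,x)\}\,dx$.

We use the weights
$$
G(x,y)=r^{-d}e^{-c\rho(x,y)/r},\qquad \omega(z)=e^{-c\rho(z,\partial M)/r},
$$
with $\omega=0$ if there is no boundary. The constant $c>0$ may be decreased finitely many times. In particular $P_u\lesssim G$, and powers of $1+\rho/r$ can be absorbed into $G$. Integrals involving $\omega$ are over $M_0$. We have $r^2+\int\omega\lesssim\eta$. The multiplicative trace inequality, applied on hypersurfaces parallel to $\partial M$, gives
$$
\int\omega|\nabla v|^2\lesssim r\|v\|_{H^1}\|v\|_{H^2}. \tag{S.1}
$$
For $v\in H^2(M_0)$, put
$$
\nu(v)^2=D^{-1}\|v\|_{H^1}^2+r^2\|v\|_{H^2}^2+\int\omega|\nabla v|^2 .
$$

We also need a variance bound. Let $\xi_1,\dots,\xi_n$ be i.i.d. node variables that include $(Z_i,U_i)$. Suppose that, given these variables, the edges follow (2.2) independently. Let
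$$
\mathcal S(H)=\{n(n-1)r^d\}^{-1}\sum_{i\ne j}a_{ij}H(\xi_i,\xi_j),
$$
and put $H_k=r^{-d}E\{a_{12}H(\xi_1,\xi_2)\mid\xi_k\}$ for $k=1,2$. Counting pairs of terms with one or two common indices gives
$$
\operatorname{var}\mathcal S(H)\lesssim\frac{EH_1^2+EH_2^2}{N}+\frac{r^{-d}E(a_{12}H^2)}{ND}
\lesssim\frac{r^{-d}E(a_{12}H^2)}{N}. \tag{S.2}
$$
The second inequality follows from Cauchy–Schwarz and $E(a_{12}\mid\xi_k)\lesssim r^d$.

### S1.2. Continuum Approximation

**Lemma 1.** *Let $\psi\in H^1(M_0)$ and $v\in H^2(M_0)$.*

*(a) $|q|\lesssim r^2+r\omega$ almost everywhere. Hence $\|q\|\lesssim r\eta^{1/2}$.*

*(b) $|\bar b(\psi)-r^2\mathcal A(\psi,s)|\lesssim r^3\|\psi\|_{H^1}+r^2\int\omega|\nabla\psi|$.*

*(c) $|\bar{\mathcal E}(\psi,v)-r^2\mathcal A(\psi,v)|\lesssim r^3\|\psi\|_{H^1}\|v\|_{H^2}+r^2\int\omega|\nabla\psi||\nabla v|$.*

*(d) $\iint G(\Delta v)^2\lesssim r^2\|v\|_{H^1}^2$. For every $u$, the functions $\int_MP_u\Delta v\,f(x)\,dx$ and $\int_MP_u\Delta v\,f(y)\,dy$ have $L^2(M)$ norm $\lesssim r\nu(v)$.*

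*Proof.* By density, assume that $\psi$ and $v$ are smooth. Changing $K$ at its countably many jumps does not change the model. We may therefore write $K(t)=P(R>t)$ for a variable $R\ge0$ with an exponential tail. Then
$$
P_u(x,y)=r^{-d}P\{\rho(x,y)<rRe^{\vartheta(y,u)}\},\qquad
\sigma^2=\frac{|S^{d-1}|\,ER^{d+2}}{d(d+2)} .
$$
For a small constant $c_1$, discarding the event $R>c_1/r$ changes $P_u$, and every moment used below, by $O(r^{10})$. Likewise $G=O(r^{10})$ on pairs whose distance exceeds a fixed constant. These errors are covered by the stated bounds. All remaining pairs are joined by a unique short geodesic in $M_0$.

*Coordinates.* For $t\in[0,1]$, parametrize such a pair by
$$
x=\exp_w\{(t-1)\zeta\},\qquad y=\exp_w(t\zeta),\qquad \zeta=\tau\mathbf n\in T_wM_0,\quad |\mathbf n|=1 .
$$
The geodesic flow preserves the measure $dw\,d\zeta$. Hence $dx\,dy=\{1+O(\tau^2)\}\,dw\,d\zeta$ for each $t$. Moreover, $\Delta\psi(x,y)$ is the integral of $\zeta\cdot\nabla\psi(w)$ over $t$, with $(x,y)$ held fixed. Cauchy–Schwarz now gives the first claim in (d). The same argument applied to the Taylor remainder gives, for each $t$,
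$$
\iint G\,\{\Delta v-\zeta\cdot\nabla v(w)\}^2\lesssim r^4\|v\|_{H^2}^2, \tag{S.3}
$$
where the integral is over the remaining pairs.

Fix $R$ and $u$, and let $h=rRe^{\vartheta(w,u)}$. The function $\tau\mapsto\tau-rRe^{\vartheta(y,u)}$ has derivative at least $1/2$. Thus $\rho(x,y)<rRe^{\vartheta(y,u)}$ is equivalent to $\tau<h^*$, where
$$
h^*=h+th^2\,\mathbf n\cdot\nabla\vartheta(w,u)+O(h^3),\qquad h^*\le2h. \tag{S.4}
$$
Call $w$ *regular* if $\rho(w,\partial M)>2h$. For regular $w$, the points $x$ and $y$ lie in $M$ exactly when $w$ does. For each fixed $k\ge0$, averaging over $R$ gives
$$
E(r^{-d}h^{d+k})\lesssim r^k,\qquad E\big(r^{-d}h^{d+k}1\{w\text{ not regular}\}\big)\lesssim r^k\omega(w). \tag{S.5}
$$

*(a)* Use polar coordinates at the argument $w$ of $q$. Incoming edges correspond to $\tau<h$. Outgoing edges correspond to $\tau<h^*$ with $t=1$. For regular $w$, the difference of the two integrals is
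$$
-r^{-d}f(w)^2h^{d+1}\int_{S^{d-1}}\mathbf n\cdot\nabla\vartheta\,d\mathbf n+O(r^{-d}h^{d+2})=O(r^{-d}h^{d+2}).
$$
For other $w$ it is $O(r^{-d}h^{d+1})$. Apply (S.5).

*(b)* We have $\bar b(\psi)=\int_{M_0}\nabla\psi\cdot EV$, where the expectation is over $(R,U)$ and
$$
V(w)=r^{-d}\int_0^1\!\int_{\tau<h^*}\zeta\,f(x)f(y)\,1\{x,y\in M\}\{1+O(\tau^2)\}\,d\zeta\,dt .
$$
Expand $f(x)f(y)=f(w)^2+(2t-1)f(w)\,\zeta\cdot\nabla f(w)+O(\tau^2)$. For regular $w$, the term of order $h^{d+1}$ is odd in $\mathbf n$ and vanishes. The leading term containing $\nabla f$ vanishes on integration over $t$. By (S.4),
$$
V(w)=1_M(w)\frac{|S^{d-1}|}{2d}\,r^{-d}h^{d+2}f(w)^2\nabla\vartheta(w,u)+O(r^{-d}h^{d+3}).
$$
The main term has expectation $\tfrac12r^2\sigma^2f^2\nabla m\,1_M=r^2\sigma^2f^2m\nabla s\,1_M$.

If $w$ is not regular, replace $h^*$ by $h$, $f(x)f(y)$ by $f(w)^2$, and the Jacobian by one. This changes $V$ by $O(r^{-d}h^{d+2})$. The remaining integral is zero, because $(t,\zeta)\mapsto(1-t,-\zeta)$ interchanges $x$ and $y$ and reverses the sign of $\zeta$. Therefore (S.5) gives
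$$
EV=r^2\sigma^2f^2m\nabla s\,1_M+O(r^3+r^2\omega),
$$
which proves (b).

*(c)* Represent $\Delta\psi$ as above, and replace $\Delta v$ by $\zeta\cdot\nabla v(w)$. By (S.3) and Cauchy–Schwarz, this costs $O(r^3\|\psi\|_{H^1}\|v\|_{H^2})$. What remains is $\int_{M_0}\nabla\psi^\top(EV')\nabla v$, where $V'$ is defined like $V$ with $\zeta\zeta^\top$ in place of $\zeta$. By (S.4) and (S.5),
$$
EV'=r^2\sigma^2f^2m\,1_M\,\mathrm{Id}+O(r^3+r^2\omega).
$$

*(d)* Take $t=0$ when $y$ is fixed and $t=1$ when $x$ is fixed. Again replace $\Delta v$ by $\zeta\cdot\nabla v(w)$. By (S.3), the error has $L^2$ norm $O(r^2\|v\|_{H^2})$. The coefficient of $\nabla v(w)$ is $O(r^{-d}h^{d+2})$ for regular $w$, by oddness, and is $O(r^{-d}h^{d+1})$ otherwise. Its expectation is $O(r^2+r\omega)$, which proves the claim. ∎

### S1.3. The Anchor Network

The intrinsic distance of $M$ is comparable to $\rho$. Fix $\epsilon_0<e^{-B}/(5B)$. Partition $M$ into the Voronoi cells of a maximal $\epsilon_0r$-separated set for the intrinsic distance. Each cell has volume of order $r^d$. Write $Q\sim Q'$ if the centers of two cells are within $3\epsilon_0r$, allowing $Q=Q'$. Each cell has boundedly many neighbors. Nodes in neighboring cells follow each other with probability at least $1/B$ in each direction.

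Let $\mathcal V$ be the space of functions that are constant on cells, and set
$$
\mathcal D(\psi)=r^d\sum_{Q\sim Q'}(\psi_Q-\psi_{Q'})^2 .
$$
Cells within distance $Lr$, for an integer $L\ge1$, are joined by a chain of $O(L)$ neighbors. Each link lies on the chains of $O(L^{2d})$ such pairs. Cauchy–Schwarz along the chains and $\sum_LL^{2d+1}e^{-cL}<\infty$ give, for $\psi\in\mathcal V$,
$$
(\Delta\psi)^2\lesssim r^{-d}(1+\rho/r)\,\mathcal D(\psi),\qquad \iint G(\Delta\psi)^2\lesssim\mathcal D(\psi). \tag{S.6}
$$

Let $\mathcal F$ be generated by the anchors' variables and the edges among the anchors. Let $\mathcal G\in\mathcal F$ be the event that:

- every cell contains between $cD$ and $CD$ anchors;
- whenever $Q\sim Q'$, any two distinct anchors $k\in Q$ and $l\in Q'$ follow at least $cD$ common anchors in $Q$.

For suitable $c$ and $C$, and for $C_0$ large, Chernoff's inequality gives $P(\mathcal G^c)\le N^{-10}$. Call a node $i\notin I_1$ *exceptional* if it follows fewer than $c'D$ anchors, for a small constant $c'$. On $\mathcal G$, this has probability at most $N^{-10}$ given $\mathcal F$ and $(Z_i,U_i)$. Write $E'Y=E(Y1_{\mathcal G})$, and write $E_{\mathcal F}$ for expectation given $\mathcal F$.

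For $\phi,\phi'\in\mathbb R^{I_1}$, define
$$
\mathcal E(\phi,\phi')=\frac{\sum_{k,l\in I_1}a_{kl}(\phi_l-\phi_k)(\phi'_l-\phi'_k)}{n(n-1)r^d},\qquad
b(\phi)=\frac{\sum_{i,j\in I_2}a_{ij}(\phi[j]-\phi[i])}{n(n-1)r^d},
$$
and put $\mathcal E(\phi)=\mathcal E(\phi,\phi)$. A function on $M$ enters these expressions through its values at the anchors. On $\mathcal G$, the anchor network is connected when directions are ignored. Thus $\mathcal E$ is an inner product modulo constants, and (3.1) is equivalent to $\mathcal E(\cdot,\widehat s)=b$.

On $\mathcal G$ we associate three functions on $M$ with $\phi$:

- $\bar\phi\in\mathcal V$ is the average of $\phi$ over the anchors in each cell.
- $\widetilde\phi$ interpolates these averages by a fixed partition of unity, supported within $2\epsilon_0r$ of the centers and with gradients $O(1/r)$.
- $\Pi\phi(z)=E(\phi[i]\mid\mathcal F,Z_i=z)$ for $i\notin I_1$, with $\phi$ held fixed.

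All three maps are linear and preserve constants. Let $b_0=E_{\mathcal F}b$ and $b_1=b-b_0$. Given $\mathcal F$ and $Z_i$, the edges from $i$ to the anchors are independent of $U_i$, of the other non-anchor nodes, and of the edges within $I_2$. Consequently,
$$
b_0(\phi)=\bar b(\Pi\phi). \tag{S.7}
$$
This exact identity is the reason for the construction (3.1).

**Lemma 2.** *On $\mathcal G$, the following hold for all $\phi$ and all $i\notin I_1$:*
$$
n^{-1}\sum_{k\in I_1}\{\phi_k-\bar\phi(Z_k)\}^2+\mathcal D(\bar\phi)+\|\bar\phi-\widetilde\phi\|^2+r^2\|\nabla\widetilde\phi\|^2\lesssim\mathcal E(\phi), \tag{S.8}
$$
$$
E_{\mathcal F}\{\phi[i]-\Pi\phi(Z_i)\}^2+\|\Pi\phi-\widetilde\phi\|^2\lesssim\mathcal E(\phi), \tag{S.9}
$$
$$
E_{\mathcal F}\,b_1(\phi)^2\lesssim\mathcal E(\phi)/N,\qquad E_{\mathcal F}\sup_{\mathcal E(\phi)\le1}b_1(\phi)^2\lesssim1/D. \tag{S.10}
$$

*Proof.* For anchors $k\in Q$ and $l\in Q'$ with $Q\sim Q'$, averaging over the anchors they both follow gives
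$$
(\phi_k-\phi_l)^2\lesssim D^{-1}\sum_{j\in I_1}\{a_{kj}(\phi_k-\phi_j)^2+a_{lj}(\phi_l-\phi_j)^2\}.
$$
Each anchor occurs in $O(D)$ such pairs. The sum of the left side over all pairs is therefore $\lesssim ND\,\mathcal E(\phi)$. Jensen's inequality bounds the first two terms of (S.8). The other two are $\lesssim\mathcal D(\bar\phi)$ by the construction of $\widetilde\phi$.

Next put $t_i(\phi)=\phi[i]-\bar\phi(Z_i)$. If $i$ is not exceptional, then
$$
t_i(\phi)^2\lesssim D^{-1}\sum_ka_{ik}\{\phi_k-\bar\phi(Z_k)\}^2+D^{-1}\sum_ka_{ik}\{\bar\phi(Z_k)-\bar\phi(Z_i)\}^2. \tag{S.11}
$$
The first term has conditional expectation $\lesssim\mathcal E(\phi)$ by (S.8). Each cell contains $O(D)$ anchors, and $G(z,\cdot)$ varies by a bounded factor on a cell. The second term therefore has conditional expectation $\lesssim\iint G(\Delta\bar\phi)^2\lesssim\mathcal E(\phi)$.

By (S.8) and (S.6), the supremum of the right side of (S.11) over $\mathcal E(\phi)\le1$ is
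$$
\lesssim r^{-d}+r^{-d}D^{-1}\sum_ka_{ik}\{1+\rho(Z_i,Z_k)/r\}.
$$
This has conditional expectation $O(r^{-d})$. Connectedness gives $t_i(\phi)^2\le N^3\mathcal E(\phi)$ in all cases, so exceptional nodes contribute negligibly. We have shown that
$$
E_{\mathcal F}\,t_i(\phi)^2\lesssim\mathcal E(\phi),\qquad E_{\mathcal F}\sup_{\mathcal E(\phi)\le1}t_i(\phi)^2\lesssim r^{-d}.
$$
The first bound, Jensen's inequality and (S.8) give (S.9).

For $i,j\in I_2$, write $\phi[j]-\phi[i]=t_j(\phi)-t_i(\phi)+\Delta\bar\phi(Z_i,Z_j)$. The last display and (S.6) yield
$$
r^{-d}E_{\mathcal F}\big\{a_{ij}(\phi[j]-\phi[i])^2\big\}\lesssim\mathcal E(\phi),\qquad
r^{-d}E_{\mathcal F}\Big\{a_{ij}\sup_{\mathcal E(\phi)\le1}(\phi[j]-\phi[i])^2\Big\}\lesssim r^{-d}.
$$
Apply (S.2) given $\mathcal F$, including in $\xi_i$ the edges from $i$ to the anchors. This proves the first part of (S.10).

For the second part, recall that the squared norm of a linear functional is the sum of its squares over an orthonormal basis. Sum (S.2) over an $\mathcal E$-orthonormal basis modulo constants, and use this fact on both sides. The result is $O(r^{-d}/N)=O(1/D)$. ∎

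**Lemma 3.** *Let $v\in H^2(M_0)$ be deterministic. There is an $\mathcal F$-measurable variable $\Xi(v)$, with $E'\Xi(v)^2\lesssim r^2\nu(v)^2$, such that on $\mathcal G$,*
$$
|\mathcal E(\phi,v)-r^2\mathcal A(\widetilde\phi,v)|\le\Xi(v)\,\mathcal E(\phi)^{1/2}\quad\text{for all }\phi. \tag{S.12}
$$
*Furthermore, for $i\notin I_1$,*
$$
E'\{v[i]-v(Z_i)\}^2+E'\|\Pi v-v\|^2\lesssim r^2\nu(v)^2,\qquad E'b_1(v)^2\lesssim r^2\nu(v)^2/N. \tag{S.13}
$$

*Proof.* Write the difference in (S.12) as
$$
\mathcal E(\phi-\bar\phi,v)+(\mathcal E-\bar{\mathcal E})(\bar\phi,v)+\bar{\mathcal E}(\bar\phi-\widetilde\phi,v)+(\bar{\mathcal E}-r^2\mathcal A)(\widetilde\phi,v).
$$

The first term equals $n^{-1}\sum_k\{\phi_k-\bar\phi(Z_k)\}L_k$, where
$$
L_k=\{(n-1)r^d\}^{-1}\sum_{l\in I_1}(a_{kl}+a_{lk})\{v(Z_k)-v(Z_l)\}.
$$
Given $(Z_k,U_k)$, this is an average of independent terms. By Lemma 1(d), its squared conditional mean has expectation $\lesssim r^2\nu(v)^2$. Its conditional variance has expectation $\lesssim r^2\|v\|_{H^1}^2/D$. Hence $EL_k^2\lesssim r^2\nu(v)^2$. By (S.8), the first term is $\lesssim(n^{-1}\sum_kL_k^2)^{1/2}\mathcal E(\phi)^{1/2}$ in absolute value.

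For the second term, let $\mathcal B$ be a deterministic $\mathcal D$-orthonormal basis of $\mathcal V$ modulo constants. The term is bounded by $\Xi_2\mathcal D(\bar\phi)^{1/2}$, where $\Xi_2^2=\sum_{\psi\in\mathcal B}\{(\mathcal E-\bar{\mathcal E})(\psi,v)\}^2$. By (S.2), (S.6) and Lemma 1(d),
$$
E\Xi_2^2\lesssim\frac1N\iint G(\Delta v)^2\sum_{\psi\in\mathcal B}(\Delta\psi)^2
\lesssim\frac1D\iint G\,(1+\rho/r)(\Delta v)^2\lesssim\frac{r^2\|v\|_{H^1}^2}{D}.
$$

The third term is $O\{r\nu(v)\mathcal E(\phi)^{1/2}\}$ by Lemma 1(d) and (S.8). For the fourth, subtract the mean from $\widetilde\phi$ and extend it to $M_0$. By Poincaré's inequality and (S.8), the extension has $H^1$ norm $\lesssim r^{-1}\mathcal E(\phi)^{1/2}$. Lemma 1(c) then gives the same bound as for the third term. This proves (S.12).

If $i$ is not exceptional, then $|v[i]-v(Z_i)|\lesssim D^{-1}|\sum_ka_{ik}\{v(Z_k)-v(Z_i)\}|$. The second moment of this bound is estimated exactly as for $L_k$. Exceptional nodes contribute $O(N^{-9}\|v\|^2)$, because $v[i]^2\le\sum_kv(Z_k)^2$. This is negligible since $r^2/D\ge N^{-3}$. Jensen's inequality gives the bound on $\Pi v-v$.

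Finally, let $y_i=v[i]-v(Z_i)$, so that $b(v)=\mathcal S(\Delta v)+\mathcal S(y_j-y_i)$ on $I_2$. The first summand is independent of $\mathcal F$. By the first inequality in (S.2) and Lemma 1(d), its variance is $\lesssim r^2\nu(v)^2/N$. By the second inequality in (S.2), the other summand has conditional variance $\lesssim E_{\mathcal F}y_i^2/N$. This proves (S.13). ∎

### S1.4. The Error of the Regional Level

On $\mathcal G$, write $\widehat s-s=e_0+e_1$ modulo constants, where
$$
\mathcal E(\phi,e_0)=b_0(\phi)-\mathcal E(\phi,s),\qquad \mathcal E(\phi,e_1)=b_1(\phi)\qquad\text{for all }\phi.
$$

Let $g\in L^2(M)$ be deterministic, with $\int_Mg=0$ and $\|g\|\le1$. Let $v_g$ be the mean-zero solution of the Neumann problem
$$
\mathcal A(\psi,v_g)=\langle g,\psi\rangle\qquad\text{for all }\psi\in H^1(M).
$$
The coefficient $\sigma^2f^2m$ is Lipschitz and is bounded above and below. Standard elliptic regularity therefore gives $\|v_g\|_{H^2}\lesssim1$.

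If $d=1$, then $v_g'$ vanishes on $\partial M$. Hence $|v_g'(z)|^2\lesssim\rho(z,\partial M)$ and $\int\omega|v_g'|^2\lesssim r^2$. For $d\ge2$ we use (S.1). In both cases,
$$
\nu(v_g)^2\lesssim\nu_g^2:=D^{-1}\|v_g\|_{H^1}^2+r^2+1\{d\ge2\}\,r\|v_g\|_{H^1}\lesssim D^{-1}+r. \tag{S.14}
$$
We will also use $N^{-1/2}\le(r/D)^{1/2}\le D^{-1}+r$.

**Lemma 4.** *We have $E'\mathcal E(e_0)\lesssim r^2(D^{-1}+\eta)$ and $E'\mathcal E(e_1)\lesssim D^{-1}$. For every $g$ as above,*
$$
E'\langle g,\Pi e_1\rangle^2\lesssim\frac{\nu_g^2}{Nr^2},\qquad E'|\langle g,\Pi e_0\rangle|\lesssim D^{-1}+r .
$$

*Proof.* By (S.7),
$$
\mathcal E(\phi,e_0)=\langle q,\Pi\phi-\widetilde\phi\rangle+\{\bar b(\widetilde\phi)-r^2\mathcal A(\widetilde\phi,s)\}+\{r^2\mathcal A(\widetilde\phi,s)-\mathcal E(\phi,s)\}.
$$
Center and extend $\widetilde\phi$ as in Lemma 3. By Lemma 1(a)–(b) and Lemma 2, the first two terms are $O\{r\eta^{1/2}\mathcal E(\phi)^{1/2}\}$. Lemma 3 controls the third, with $\nu(s)^2\lesssim D^{-1}+\eta$. Taking $\phi=e_0$ proves the first claim. The second claim is (S.10).

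For the remaining claims, put $v=v_g$, and define $\widehat v\in\mathbb R^{I_1}$ by
$$
\mathcal E(\phi,\widehat v)=r^2\langle g,\Pi\phi\rangle\qquad\text{for all }\phi.
$$
This system is solvable because $\int_Mg=0$, and $\widehat v$ is $\mathcal F$-measurable. By (S.9), its right side equals $r^2\mathcal A(\widetilde\phi,v)+O\{r^2\mathcal E(\phi)^{1/2}\}$. Comparing with (S.12) at $\phi=\widehat v-v$ gives
$$
E'\mathcal E(\widehat v-v)\lesssim E'\Xi(v)^2+r^4\lesssim r^2\nu_g^2. \tag{S.15}
$$
By the symmetry of $\mathcal E$,
$$
r^2\langle g,\Pi e_1\rangle=b_1(\widehat v)=b_1(v)+b_1(\widehat v-v).
$$
The first term has second moment $\lesssim r^2\nu_g^2/N$ by (S.13). So does the second, by (S.10) and (S.15). This proves the third claim.

Similarly, $r^2\langle g,\Pi e_0\rangle=\mathcal E(\widehat v-v,e_0)+\mathcal E(v,e_0)$. By (S.14), (S.15) and Cauchy–Schwarz, the first term has expected absolute value $\lesssim r^2(D^{-1}+r)$. The second term equals
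$$
\langle q,\Pi v-v\rangle+\{\bar b(v)-\bar{\mathcal E}(v,s)\}+(\bar{\mathcal E}-\mathcal E)(v,s).
$$
We bound these three parts in turn.

- By Lemma 1(a) and (S.13), the first has expected absolute value $\lesssim r^{5/2}\nu_g\lesssim r^2(D^{-1}+r)$.
- By (S.1) and Cauchy–Schwarz, $\int\omega|\nabla v|\lesssim r$. Since $\nabla s$ is bounded, Lemma 1(b)–(c) shows that the second is $O(r^3)$.
- The third has mean zero. By (S.2), its variance is $\lesssim N^{-1}\iint G\rho^2(\Delta v)^2\lesssim r^4/N$.

Dividing by $r^2$ completes the proof. ∎

### S1.5. The Error of the Degree Ratio

For $j\in I_3$, put $\xi_j=(Z_j,U_j)$ and $\chi_j=\ell_j-(d+2)\theta_j+2s(Z_j)$. Let $\mathcal G_3$ be the event that all in-degrees and out-degrees within $I_3$ lie in $[cD,CD]$. For suitable constants, Chernoff's inequality gives $P(\mathcal G_3^c)\le N^{-10}$.

**Lemma 5.** *Let $c_j=c(\xi_j)$ for a deterministic function with $|c(\cdot)|\lesssim1$. Then*
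$$
E\Big(1_{\mathcal G_3}\,n^{-1}\sum_{j\in I_3}\chi_j^2\Big)\lesssim D^{-1}+\eta,\qquad
E\Big(1_{\mathcal G_3}\Big|n^{-1}\sum_{j\in I_3}c_j\chi_j\Big|\Big)\lesssim D^{-1}+r .
$$

*Proof.* All sums are over $I_3$. Put $\lambda_j=E(d_j\mid\xi_j)\asymp D$ and $\Lambda_j=E(\sum_ia_{ij}\lambda_i^\kappa\mid\xi_j)\asymp D^{\kappa+1}$. Let $D'=(n-1)r^d\int_{\mathbb R^d}K(|z|)\,dz$. Normal coordinates at $Z_j$ give
$$
\lambda_j=D'f(Z_j)e^{d\theta_j}\{1+O(r+\omega(Z_j))\}.
$$
Given $Z_i$ and $\xi_j$, the edge $a_{ij}$ is independent of $U_i$. Since $d\kappa=d+2$, it follows that
$$
\Lambda_j=\lambda_j\{D'f(Z_j)\}^\kappa m(Z_j)\{1+O(r+\omega(Z_j))\}.
$$
In both displays the last factor is bounded above and away from zero. Therefore
$$
\log(\lambda_j^{\kappa+1}/\Lambda_j)=(d+2)\theta_j-2s(Z_j)+O\{r+\omega(Z_j)\}.
$$
This remainder has mean absolute value $O(r)$ and mean square $O(\eta)$.

Define
$$
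\epsilon_j=\frac{d_j}{\lambda_j}-1,\quad
\epsilon_j'=\frac{\sum_ia_{ij}\lambda_i^\kappa}{\Lambda_j}-1,\quad
\epsilon_j''=\frac{\kappa\sum_ia_{ij}\lambda_i^\kappa\epsilon_i}{\Lambda_j},\quad
\pi_j=\frac1D\sum_ia_{ij}\epsilon_i^2 .
$$
Conditioning on $\xi_j$ shows that $E\epsilon_j^2+E(\epsilon_j')^2\lesssim1/D$. On $\mathcal G_3$ we have $(\epsilon_j'')^2\lesssim\pi_j\lesssim1$ and $\sum_j\pi_j\lesssim\sum_i\epsilon_i^2$. The ratios $d_j/\lambda_j$ and $S_j/\Lambda_j$ are bounded above and away from zero on this event. Taylor's theorem gives
$$
\ell_j-\log(\lambda_j^{\kappa+1}/\Lambda_j)=(\kappa+1)\epsilon_j-\epsilon_j'-\epsilon_j''+O\{\epsilon_j^2+(\epsilon_j')^2+\pi_j\}.
$$
The first claim follows.

For the second claim, the quadratic remainder contributes $O(1/D)$. The averages $n^{-1}\sum_jc_j\epsilon_j$ and $n^{-1}\sum_jc_j\epsilon_j'$ have mean zero. Each is a statistic $\mathcal S(H)$ with bounded $H$, minus an i.i.d. average. By (S.2), each has variance $O(1/N)$.

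Finally, $\sum_jc_j\epsilon_j''=\sum_iF_i\epsilon_i$, where $F_i=\kappa\lambda_i^\kappa\sum_ja_{ij}c_j/\Lambda_j$. Given $\xi_i$, the variable $F_i$ has bounded mean and variance $O(1/D)$. By Cauchy–Schwarz, replacing $F_i$ by this conditional mean changes $n^{-1}\sum_iF_i\epsilon_i$ by $O(1/D)$ in $L^1$. The resulting average is of the type just treated. ∎

## APPENDIX S2. PROOFS OF THE THEOREMS

### S2.1. Proof of Theorem 1

Additive constants in $\widehat s$ disappear when (3.2) is centered. We choose them so that $e=\widehat s-s=e_0+e_1$ and $\int_M\Pi e_0=\int_M\Pi e_1=0$. Poincaré's inequality and Lemmas 2 and 4 give
$$
E'\|\Pi e_0\|^2\lesssim r^{-2}E'\mathcal E(e_0)\lesssim D^{-1}+\eta .
$$

Let $g_1,g_2,\dots$ be the nonconstant orthonormal Neumann eigenfunctions of the Laplacian on $M$. By Weyl's law, their eigenvalues satisfy $\mu_k\asymp k^{2/d}$. For the high frequencies, Lemma 2 gives
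$$
\sum_{k>r^{-d}}\langle g_k,\Pi e_1\rangle^2\lesssim\|\Pi e_1-\widetilde e_1\|^2+r^2\|\nabla\widetilde e_1\|^2\lesssim\mathcal E(e_1).
$$
This has expectation $O(1/D)$ on $\mathcal G$.

For the low frequencies, note that
$$
\|\nabla v_{g_k}\|^2\lesssim\langle g_k,v_{g_k}\rangle\le\mu_k^{-1/2}\|\nabla v_{g_k}\|.
$$
Thus $\|v_{g_k}\|_{H^1}\lesssim k^{-1/d}$. Since $(Nr^2)^{-1}=r^{d-2}/D$, Lemma 4 gives
$$
\sum_{k\le r^{-d}}E'\langle g_k,\Pi e_1\rangle^2\lesssim\frac{r^{d-2}}{D}\sum_{k\le r^{-d}}\Big(\frac{k^{-2/d}}{D}+r^2+1\{d\ge2\}\,rk^{-1/d}\Big).
$$
The last two terms contribute $O(1/D)$. The first contributes, up to a constant,
$$
\frac1{rD^2}=\frac1{\mathcal I}\quad(d=1),\qquad \frac{\log(1/r)}{D^2}\quad(d=2),\qquad \frac1{D^2}\quad(d\ge3).
$$
By (C3), $\log(1/r)\lesssim D$. Hence $E'\|\Pi e\|^2\lesssim D^{-1}+\mathcal I^{-1}+\eta$.

For $j\in I_3$, write
$$
\widehat s[j]-s(Z_j)=\{s[j]-s(Z_j)\}+\{e[j]-\Pi e(Z_j)\}+\Pi e(Z_j).
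$$
Given $\mathcal F$, node $j$ and its edges to the anchors are independent of $e$. Therefore (S.13), (S.9) and Lemma 4 yield
$$
E'\{\widehat s[j]-s(Z_j)\}^2\lesssim D^{-1}+\mathcal I^{-1}+\eta. \tag{S.16}
$$

The uncentered quantity (3.2) equals $\theta_j+\varpi_j/(d+2)$, where $\varpi_j=\chi_j+2\{\widehat s[j]-s(Z_j)\}$. Lemma 5 and (S.16) bound the average of $\varpi_j^2$ on $\mathcal G\cap\mathcal G_3$. Centering does not increase this average. The mean of $\theta_j$ over $I_3$ differs from $\bar\theta$ by $O(N^{-1/2})$ in $L^2$. The same argument applies to the other two rotations. The complements of the good events add $O(N^{-10})$ to the truncated risk. ∎

### S2.2. Proof of Theorem 2

We may assume $\mathcal I\ge1$, since otherwise the bound is trivial. Bars denote averages over $I_3$. Let $\widehat\Sigma$ be the sample covariance of the $X_j$, and let $\beta^\circ$ be the least-squares slope computed from the true $\theta_j$. Outside an event of probability $O(1/N)$, all good events hold and $\widehat\Sigma\succeq(2B)^{-1}\mathrm{Id}$. On the remaining event, $\beta^\circ-\beta$ is $O(N^{-1/2})$ in $L^1$, and
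$$
(d+2)\widehat\Sigma(\widehat\beta-\beta^\circ)=n^{-1}\sum_{j\in I_3}(X_j-EX_j)\varpi_j-(\bar X-EX_1)\bar\varpi .
$$
The last term is $O(N^{-1/2})$ in $L^1$, by Cauchy–Schwarz, Lemma 5 and (S.16).

Let $c_j$ be one coordinate of $X_j-EX_j$. By Lemma 5, the contribution of the $\chi_j$ is $O(D^{-1}+r)$. Now condition on the variables and edges within $I_1\cup I_2$. The terms $c_j\{\widehat s[j]-s(Z_j)\}$ are then i.i.d. By (S.16), their average differs from its conditional mean by $O(N^{-1/2})$ in $L^1$ on $\mathcal G$.

Put $g(z)=f(z)E(c_j\mid Z_j=z)$. This function is bounded and has integral zero. The outgoing edges of $j$ do not depend on $U_j$, so the conditional mean equals
$$
\langle g,\Pi\widehat s-s\rangle=\langle g,\Pi s-s\rangle+\langle g,\Pi e_0\rangle+\langle g,\Pi e_1\rangle .
$$
The first term is $O(r)$ in $L^1$ by (S.13). Apply Lemma 4 after rescaling $g$ by a constant. The second term is then $O(D^{-1}+r)$ in $L^1$. By (S.14), the third has second moment
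$$
\lesssim\frac1{\mathcal I}+\frac1N+1\{d\ge2\}\frac{r^{d-1}}{D}\lesssim\frac1{\mathcal I}+\frac rD .
$$
The inequality $N^{-1/2}\le(r/D)^{1/2}\le D^{-1}+r$ completes the proof. ∎

### S2.3. Proof of Theorem 3

It suffices to treat $p=1$, since further covariates can be taken to be independent random signs. For $t>0$ and $|\alpha|\le1/10$, bounding the Kullback–Leibler divergence by the chi-squared divergence gives
$$
\mathrm{KL}\big\{\mathrm{Ber}(e^{-te^\alpha})\,\|\,\mathrm{Ber}(e^{-t})\big\}
\lesssim\frac{\alpha^2t^2e^{-1.8t}}{e^{-t}(1-e^{-t})}\lesssim\alpha^2e^{-t/2}. \tag{S.17}
$$

*Step 1: two conformally related models.* Let $\mathbf e$ be the first coordinate vector. For small $\epsilon>0$, consider the Möbius map
$$
T_\epsilon(z)=\frac{(1-\epsilon^2)(z-\epsilon\mathbf e)-\epsilon|z-\epsilon\mathbf e|^2\,\mathbf e}{1-2\epsilon z_1+\epsilon^2|z|^2},\qquad
J_\epsilon(z)=\frac{1-\epsilon^2}{1-2\epsilon z_1+\epsilon^2|z|^2}.
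$$
It maps the unit ball and the unit sphere onto themselves and has inverse $T_{-\epsilon}$. Its derivative at $z$ multiplies all lengths by $J_\epsilon(z)$ (Ahlfors, 1981). On $M$ we have $|\log J_\epsilon|+|\nabla\log J_\epsilon|\lesssim\epsilon$.

Minimizing geodesics between points of $M$ stay in $M$. Mapping such geodesics by $T_\epsilon$ and by its inverse gives
$$
\rho(T_\epsilon x,T_\epsilon y)=J_\epsilon(y)\,\rho(x,y)\exp[O\{\epsilon\rho(x,y)\}]. \tag{S.18}
$$
Let the $Y_i$ be independent and uniform on $M$, and put $X_i=\epsilon^{-1}\log J_\epsilon(Y_i)=2Y_{i1}+O(\epsilon)$. Consider
$$
\text{Model 0: } Z_i=Y_i,\ \ \theta_i=0;\qquad\qquad \text{Model 1: } Z_i=T_\epsilon(Y_i),\ \ \theta_i=\epsilon X_i .
$$
Both are exactly log-linear, with $\beta=0$ and $\beta=\epsilon$, respectively. In Model 1, $f=J_{-\epsilon}^d/\mathrm{vol}(M)$ and $\vartheta=-\log J_{-\epsilon}$. Both models satisfy (C1) and (C4), uniformly for small $\epsilon$.

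Given the $Y_i$, the covariates agree in the two models. By (S.18), the two probabilities of the edge $a_{ij}$ are as in (S.17), with $t=\rho(Y_i,Y_j)^2/(2r^2)$ and $|\alpha|\lesssim\epsilon\rho(Y_i,Y_j)$. The divergence between the laws of the observed data is therefore
$$
\lesssim N^2\epsilon^2E\big[\rho(Y_1,Y_2)^2e^{-\rho(Y_1,Y_2)^2/(4r^2)}\big]\lesssim N^2\epsilon^2r^{d+2}=\epsilon^2\mathcal I .
$$
Choose $\epsilon=c\min(1,\mathcal I^{-1/2})$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/4$. If $\mathcal I$ is bounded, a fixed small $\epsilon$ has the same property, which justifies Remark 2.

For any data, the two truncated losses for $\beta$ sum to at least $\epsilon$. Hence $\sup R_\beta\gtrsim\epsilon$. The two popularity targets are $0$ and $\epsilon(X_i-\bar X)$, where $\bar X$ now averages over all nodes. Their truncated losses sum to at least $\epsilon^2/2$ times the sample variance of the $X_i$. For large $N$, this variance exceeds a positive constant with probability at least $3/4$. Hence $\sup R_\theta\gtrsim\epsilon^2$.

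*Step 2: observed positions.* Let the $Z_i$ be uniform and observed, and let $X_i=Z_{i1}$. Let the $\theta_i$ be independent and uniform on $\{-\epsilon,\epsilon\}$, with $\epsilon=c\min(1,D^{-1/2})$. The target lies in the ball $\{x\in\mathbb R^N:N^{-1}|x|^2\le\epsilon^2\}$. Projecting an estimator onto this ball does not increase its loss, and makes the truncation in $R_\theta$ inactive.

Given the data, the $\theta_j$ are independent, because $\theta_j$ affects only the edges into $j$. By (S.17), the two laws of these edges have divergence $\lesssim\epsilon^2D$. For small $c$, their total variation distance is at most $1/2$. This gives $E\operatorname{var}(\theta_j\mid\text{data})\ge\epsilon^2/2$. Consequently,
$$
R_\theta\ge N^{-1}\sum_jE\operatorname{var}(\theta_j-\bar\theta\mid\text{data})\ge(1-N^{-1})\,\epsilon^2/2 .
$$
Together with Step 1, this proves the theorem. ∎
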